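# On Removing Coupling Constraints Without a Penalty Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known ways to remove coupling constraints from a linear bilevel problem rely on a large penalty parameter derived from the bit-encoding length of the data. In this note, we prove that no such number is needed. We state a linear-sized bilevel problem without coupling constraints in which every coefficient is $0$, $\pm1$, or, up to sign, a copy of an input coefficient. For arbitrary real data, its optimal value determines that of the given problem. If the given problem is solvable, both have the same optimal solutions after projection. Two leader variables suffice for this, whereas one does not. We also obtain a parameter-free reformulation of conic bilevel problems, for which exact penalization can fail even under strict feasibility.

**Keywords.** Bilevel optimization, Coupling constraints, Exact penalization, Homogenization

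## 1. Introduction

Many reformulations in bilevel optimization are correct only if some constant is chosen large enough. We study whether this is unavoidable when coupling constraints are removed from the optimistic linear bilevel problem

$$
\min_{x,y}\quad c^\top x+d^\top y\quad\text{s.t.}\quad Ax+By\ge a,\quad y\in S(x).\tag{1}
$$

Here, $S(x)$ denotes the set of minimizers of the follower's problem

$$
\min_y\quad f^\top y\quad\text{s.t.}\quad Cx+Dy\ge b.\tag{2}
$$

The rows of $Ax+By\ge a$ that involve $y$ are the coupling constraints. All data are real, and we assume neither feasibility nor boundedness. We write $v^*\in[-\infty,+\infty]$ for the optimal value. Optimality always means global optimality.

Before posing our question, we review the penalty approach and examine how its parameter depends on the data.

### 1.1. The Penalty Approach

Henke et al. (2025) give the follower an additional variable $\varepsilon\ge0$ that bounds the violation of the coupling constraints, and they add $\kappa\varepsilon$ to the leader's objective. For rational data, they show that a polynomial-sized $\kappa$ preserves the optimal solutions. Lefebvre and Schmidt (2024) and Sugishita and Carvalho (2025, Lemma 3) compute such a parameter in polynomial time.

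The latter authors also observe that the penalized problem can be unbounded for every $\kappa$ although (1) is solvable, so its boundedness has to be assumed. Furthermore, unless $\mathrm P=\mathrm{NP}$, no polynomial-time transformation removes coupling constraints while preserving feasibility and infeasibility (Sugishita and Carvalho 2026).

Large constants already appear in the classic bilevel models of mixed-binary problems by Vicente et al. (1996) and Audet et al. (1997). Each of these models needs either such a constant or coupling constraints. Big-$M$-free methods, such as those in Hu et al. (2008) and Kleinert and Schmidt (2023), avoid the constant by treating complementarity conditions algorithmically. They do not produce a bilevel problem without coupling constraints.

### 1.2. Dependence on the Data

We take the example of Kleinert (2021) that is also used by Henke et al. (2025) and shift its coupling constraint. For $\delta\in[0,1]$, consider

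$$
\min_{x,y}\quad x+6y\quad\text{s.t.}\quad -x+5y\le \tfrac{27}{7}-\delta,\quad y\in S(x),\tag{3}
$$

where the follower maximizes $y$ subject to $y\le 2x$, $x+y\le6$, $-x+6y\ge-3$, and $x+3y\ge3$. The follower's reply is $y=\min\{2x,6-x\}$ for $x\in[3/7,39/7]$.

For $\delta=0$, the unique optimal solution is $(3/7,6/7)$, with value $39/7$. For $\delta>0$, the branch $y=2x$ is infeasible and the unique optimal solution is $(39/7,3/7)$, with value $57/7$. The former point violates the coupling constraint only by $\delta$, so an exact penalty parameter must satisfy $\kappa>18/(7\delta)$. In particular, no continuous function of the data is a valid choice for $\kappa$.

For nonlinear convex followers, there may be no valid choice at all. Let the leader minimize $x\in[-1,1]$ subject to $y_2\ge y_1$. Let the follower minimize $y_1+y_2$ subject to $y_1\ge x^2$ and $y_2\ge0$. The constraints have a common strictly feasible point, and only $x=0$ is bilevel feasible. However, the penalized objective $x+\kappa x^2$ takes negative values for every $\kappa$.

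### 1.3. Research Question

We have seen the following.

1. For rational linear problems, coupling constraints can be traded for one large number under suitable assumptions.
2. This number is not locally bounded as a function of the data, and it need not exist in more general settings.

We therefore ask whether the large number is an inherent price for removing coupling constraints. Call a reformulation *parameter-free* if each of its coefficients is $0$, $\pm1$, or, up to sign, an entry of the input, according to a pattern that depends only on the dimensions of the input. Writing down such a reformulation requires no arithmetic or comparisons on the data.

In Section 2, we give a parameter-free reformulation of (1) without coupling constraints. In Section 3, we show that right-hand sides cannot all remain right-hand sides in such a reformulation, and we determine how many leader variables are needed. In Section 4, we turn to optimal values and to conic problems.

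## 2. A Parameter-Free Reformulation

Let (2) have $m$ constraints with multipliers $\lambda$. Replacing (2) by its KKT conditions and setting $z=(x,y,\lambda)$ turns (1) into a problem of the form

$$
\min_z\quad g^\top z\quad\text{s.t.}\quad Gz\ge h,\quad (Gz-h)_i\,(Gz-h)_{m+i}=0,\ \ i\in[m].\tag{4}
$$

The first $2m$ rows of $Gz\ge h$ are $Cx+Dy\ge b$ and $\lambda\ge0$. The remaining rows express $Ax+By\ge a$ and $D^\top\lambda=f$. This step is parameter-free, and everything below applies to any problem of the form (4).

We call $i$ and $m+i$ partners and write $\bar\jmath$ for the partner of $j\in[2m]$. A *pattern* is a set $J\subseteq[2m]$ that contains exactly one index from each pair of partners. The feasible set of (4) is the union of the polyhedra

$$
P_J=\{z: Gz\ge h,\ (Gz-h)_j=0\text{ for } j\in J\}.
$$

Hence, $v^*=\min_J v_J$, where $v_J=\inf\{g^\top z:z\in P_J\}\in[-\infty,+\infty]$.

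We want the leader to select a pattern and the follower to respect it. The obstacle is that $P_J$ may be empty, so we pass to its homogenization, which always contains the origin. We then have to return to the original scale without using a large weight. To this end, we use three homogenized copies of $z$. The first one contains an optimal point of $P_J$ and earns the leader the same reward for every pattern. The other two rank the patterns by means of the strictly increasing function

$$
\psi(v)=\frac{v}{1+|v|},\qquad \psi(\pm\infty)=\pm1 .
$$

The first copy is a homogeneous self-dual system as in Goldman and Tucker (1956) and Ye et al. (1994). The other two are normalized in the manner of Charnes and Cooper (1962).

Let $Q$ be the polyhedron of all $w=\big((z^k,s^k,\tau_k)_{k=1,2,3},\pi,\nu,\omega,\rho\big)$ with

$$
s^k=Gz^k-\tau_kh,\quad s^k\ge0,\quad 0\le\tau_k\le1,\quad k=1,2,3,\tag{5a}
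$$

$$
G^\top\pi=\tau_1g,\quad \pi_j+\nu_j\ge0,\ \nu_j\ge0\ \ (j\le 2m),\quad \pi_j\ge0\ \ (j>2m),\tag{5b}
$$

$$
h^\top\pi-g^\top z^1\ge0,\quad \omega\le\tau_1+h^\top\pi-g^\top z^1,\quad \omega\le1,\tag{5c}
$$

$$
\tau_2+g^\top z^2\le1,\quad \rho\le-g^\top z^3,\quad \rho\le1-\tau_3,\quad \rho\le\tau_2.\tag{5d}
$$

Note that $0\in Q$ and that the linear functions

$$
p_j(w)=s^1_j+s^2_j+s^3_j+\nu_{\bar\jmath},\qquad j\in[2m],
$$

are nonnegative on $Q$. The reformulation reads

$$
\min_{t,w,r}\quad -\tau_2-\rho-\omega\quad\text{s.t.}\quad t\in\mathbb R^m,\quad (w,r)\in\hat S(t),\tag{6}
$$

where $\hat S(t)$ is the set of minimizers of

$$
\min_{w,r}\quad\sum_{i=1}^m r_i\quad\text{s.t.}\quad w\in Q,\quad r_i\ge t_i+p_i(w),\quad r_i\ge-t_i+p_{m+i}(w),\quad i\in[m].\tag{7}
$$

The leader controls $t$ and has no constraints besides the follower's optimality.

For a pattern $J$, let $Q_J=\{w\in Q:p_j(w)=0\text{ for }j\in J\}$. The additional conditions state that $s^k_j=0$ for $j\in J$ and all $k$, and that $\nu_j=0$ for $j\in[2m]\setminus J$. Thus, (5b) requires $\pi_j\ge0$ for $j\notin J$ and leaves the sign of $\pi_j$ free for $j\in J$. Moreover, $Q_J$ is the Cartesian product of a polyhedron in $(z^1,s^1,\tau_1,\pi,\nu,\omega)$ and a polyhedron in the remaining variables.

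We first describe the points that the leader can reach.

**Lemma 2.1.** *The projection of the bilevel feasible set of (6) onto $w$ is $\bigcup_J Q_J$.*

*Proof.* Every feasible point of (7) satisfies $r_i\ge|t_i|$ for all $i$, and $w=0$ together with $r_i=|t_i|$ is feasible. Hence, a feasible point is optimal if and only if $r_i=|t_i|$ for all $i$. The $w$-components of the optimal points are therefore the points $w\in Q$ with

$$
p_i(w)\le|t_i|-t_i,\qquad p_{m+i}(w)\le|t_i|+t_i,\qquad i\in[m].\tag{8}
$$

For each $i$, one of the two right-hand sides vanishes, so $w$ lies in some $Q_J$. Conversely, every $w\in Q_J$ satisfies (8) for $t_i=(p_{m+i}(w)-p_i(w))/2$. ∎

The next two proofs use a basic fact. If $v_J$ is finite, then

$$
g^\top z^k\ge v_J\,\tau_k\quad\text{for all } w\in Q_J,\ k=1,2,3.\tag{9}
$$

Indeed, $z^k/\tau_k\in P_J$ if $\tau_k>0$, and $z^k$ is a recession direction of $P_J$ if $\tau_k=0$.

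**Lemma 2.2.** *For every pattern $J$, the maximum of $\tau_2+\rho$ over $Q_J$ is attained and equals $1-\psi(v_J)$.*

*Proof.* Let $v=v_J$. If $v$ is finite, let $z^*$ be a minimizer of $g^\top z$ over $P_J$.

If $v=+\infty$, then $\tau_2=0$, since otherwise $z^2/\tau_2\in P_J$. Thus $\rho\le0$, and the origin attains the value $0$.

If $0\le v<+\infty$, then (5d) and (9) give $\tau_2\le1/(1+v)$ and $\rho\le0$. Both bounds are attained with $(z^2,\tau_2)=(z^*,1)/(1+v)$ and $(z^3,\tau_3)=0$.

If $-\infty<v<0$, then $\tau_2\le1$ and

$$
\rho\le\min\{|v|\tau_3,\,1-\tau_3\}\le\frac{|v|}{1+|v|}.
$$

Both bounds are attained with $(z^2,\tau_2)=(z^*,1)$ and $(z^3,\tau_3)=(z^*,1)/(1+|v|)$.

If $v=-\infty$, we use $\tau_2\le1$ and $\rho\le1$. To attain both bounds, take $z^2\in P_J$ with $g^\top z^2\le0$, set $\tau_3=0$, and let $z^3$ be a recession direction of $P_J$ with $g^\top z^3=-1$.

In each case, the maximum is $1-\psi(v)$. ∎

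**Lemma 2.3.** *For every pattern $J$, the maximum of $\omega$ over $Q_J$ is attained and equals $1$. If $v_J$ is finite, then the $z^1$-components of the points of $Q_J$ with $\omega=1$ are exactly the minimizers of $g^\top z$ over $P_J$.*

*Proof.* If $P_J=\emptyset$, Farkas' lemma yields $\pi$ with $G^\top\pi=0$, $h^\top\pi=1$, and $\pi_j\ge0$ for $j\notin J$. Together with $(z^1,\tau_1)=0$, this allows for $\omega=1$. If $v_J=-\infty$, we instead take $\pi=0$, $\tau_1=0$, and a recession direction $z^1$ of $P_J$ with $g^\top z^1=-1$.

Now let $v_J$ be finite and let $z^*$ be any minimizer over $P_J$. Strong duality yields $\pi$ with $G^\top\pi=g$, $h^\top\pi=v_J$, and $\pi_j\ge0$ for $j\notin J$. Hence, $\omega=1$ is attained with $(z^1,\tau_1)=(z^*,1)$.

Conversely, every point of $Q_J$ satisfies $\pi^\top(Gz^*-h)\ge0$, that is, $h^\top\pi\le v_J\tau_1$. With (9) and (5c), we obtain

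$$
g^\top z^1=h^\top\pi=v_J\tau_1\qquad\text{and}\qquad\omega\le\tau_1.
$$

Thus, $\omega=1$ forces $\tau_1=1$, $z^1\in P_J$, and $g^\top z^1=v_J$. ∎

**Theorem 2.4.** *For all real $G$, $g$, and $h$, Problem (6) is solvable and has the optimal value $\psi(v^*)-2$. If $v^*$ is finite, then the $z^1$-components of its optimal solutions are exactly the optimal solutions of (4).*

*Proof.* By Lemma 2.1, Problem (6) amounts to maximizing $\tau_2+\rho+\omega$ over $\bigcup_JQ_J$. By the product structure of $Q_J$ and Lemmas 2.2 and 2.3, the maximum over $Q_J$ is $2-\psi(v_J)$. It is attained precisely when $\tau_2+\rho$ and $\omega$ are both maximal. Since $\psi$ is increasing, the first claim follows.

Let $v^*$ be finite. Since $\psi$ is strictly increasing, an optimal $w$ lies in some $Q_J$ with $v_J=v^*$ and has $\omega=1$. By Lemma 2.3, its component $z^1$ is optimal for (4). Conversely, an optimal solution $z^*$ of (4) minimizes $g^\top z$ over some $P_J$ with $v_J=v^*$. Lemmas 2.2 and 2.3 extend $z^1=z^*$ to a point of $Q_J$ with $\tau_2+\rho+\omega=2-\psi(v^*)$. ∎

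Each input entry occurs only a constant number of times in (5). Applying the theorem to the KKT reformulation of (1) thus answers our question.

**Corollary 2.5.** *Problem (1) has a parameter-free reformulation as a linear bilevel problem without coupling constraints. Its numbers of variables and constraints are linear in the total number of variables and constraints of (1) and (2). It is always solvable, and its optimal value is*

- *$-1$ if (1) is infeasible,*
- *$-3$ if (1) is unbounded,*
- *$v^*/(1+|v^*|)-2\in(-3,-1)$ otherwise.*

*In the last case, its set of optimal solutions projects onto that of (1).*

**Remark 2.6.**

(a) The corollary is consistent with the hardness result of Sugishita and Carvalho (2026), because infeasibility of (1) is reported through the optimal value.

(b) The leader can keep control of $x$. Write $z^1=(x^1,y^1,\lambda^1)$, add free leader variables $x$ and follower variables $u\ge\pm(x-x^1)$, and add $\sum_i u_i$ to the leader's objective only. The follower's optimal choices of $(w,r)$ do not change, and optimal solutions satisfy $u=0$ and $x=x^1$.

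(c) Henke et al. (2025, Remark 2.4) suggest an extension to quadratic problems, provided that valid big-$M$ values can be found. With binary integer variables, no such values are needed. Binary leader variables fit the form (4), and so do the KKT conditions of a linearly constrained convex quadratic follower.

The leader may also have any objective $\frac12z^\top Hz+g^\top z$ with $H$ symmetric, as long as the minimum is attained. Following Giannessi and Tomasin (1973), add variables $\mu,u$ with

$$
Hz+g=G^\top\mu,\qquad -u\le\mu\le u,\qquad u_j(Gz-h)_j=0\ \text{ for all } j.
$$

Every optimal $z$ extends to such a point, since it is a local minimizer on the affine space defined by its active constraints. On the extended feasible set, the objective equals $\frac12(g^\top z+h^\top\mu)$. After duplicating rows, this is again a problem of the form (4).

## 3. Limits of Parameter-Free Reformulations

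In (5), the right-hand side $h$ becomes part of the constraint matrix. We first show that some change of this kind is necessary, regardless of the size of the reformulation.

**Proposition 3.1.** *Consider a family of linear bilevel problems without coupling constraints, indexed by $\delta\in[0,1]$. Suppose that the constraint matrices and the follower's objective are constant, and that the right-hand sides and the leader's objective are continuous in $\delta$. Then, for some $\delta$, the set of optimal solutions does not project onto that of (3).*

*Proof.* Assume the contrary, and let $\mathcal F(\delta)\neq\emptyset$ be the bilevel feasible set. For a linear program with fixed matrix and objective, nonempty feasible sets and nonempty optimal sets are Lipschitz continuous in the right-hand side with respect to the Hausdorff distance (Schrijver 1986, Theorem 10.5). Apply this first to the system of all constraints and then to the follower's problem. It follows that $\mathcal F(\delta)$ is Hausdorff continuous in $\delta$; see also Sugishita and Carvalho (2026, Lemma 3.2).

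By complementary slackness, $\mathcal F(\delta)$ is a union of faces of the polyhedron given by all constraints. Hence, it is closed, and some minimal face of that polyhedron consists of optimal solutions. Let $u(\delta)$ be the least-norm point of such a face. It is the image of the right-hand side under one of finitely many fixed linear maps, so $u(\delta)$ is bounded on $[0,1]$.

Choose $\delta_k\downarrow0$ with $u(\delta_k)\to u$. Then $u\in\mathcal F(0)$. Every point of $\mathcal F(0)$ is a limit of points of $\mathcal F(\delta_k)$, so $u$ is optimal for $\delta=0$. However, $u$ projects onto $(39/7,3/7)$, which is not optimal for (3) with $\delta=0$. ∎

Next, we reduce the number of leader variables. The idea of letting the follower decode many binary decisions from one number is taken from Sugishita and Carvalho (2025). We add a second variable with which the leader chooses the scale.

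**Theorem 3.2.** *Theorem 2.4 and Corollary 2.5 also hold for a parameter-free reformulation with two leader variables. In contrast, there is an instance of (1) whose set of optimal solutions is not a linear image of the set of optimal solutions of any linear bilevel problem with one leader variable and no coupling constraints.*

*Proof.* For the first claim, let the leader control only $(t_1,M_1)\in\mathbb R^2$. Add the follower variables $t_2,\dots,t_m,M_2,\dots,M_m$ to (7), together with

$$
2t_{i+1}=r_i-M_i,\qquad 4M_{i+1}=M_i,\qquad i\in[m-1].\tag{10}
$$

The factors $2$ and $4$ can be written as sums of duplicated variables. It suffices to show that Lemma 2.1 remains true.

Fix $(t_1,M_1)$, which fixes all $M_i$. Let $(t^\circ,r^\circ)$ be the solution of (10) with $r_i^\circ=|t_i^\circ|$ for all $i$. It is feasible together with $w=0$. For any feasible point, set $\gamma_i=r_i-|t_i|\ge0$, $\Delta_i=r_i-r_i^\circ$, and $\Delta_0=0$. From $t_i-t_i^\circ=\Delta_{i-1}/2$, we get $|\Delta_i-\gamma_i|\le|\Delta_{i-1}|/2$. By induction, $|\Delta_i|\le\sum_{k\le i}2^{k-i}\gamma_k$, and therefore

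$$
\sum_{i=1}^m\Delta_i\ \ge\ \sum_{i=1}^m\gamma_i-\frac12\sum_{i=1}^{m-1}|\Delta_i|\ \ge\ \sum_{k=1}^m2^{k-m}\gamma_k .
$$

Thus, a feasible point is optimal if and only if $r_i=|t_i|$ for all $i$. As before, this implies (8) and $w\in\bigcup_JQ_J$.

Conversely, let $w\in Q_J$. Put $\sigma_i=1$ if $i\in J$ and $\sigma_i=-1$ otherwise. Set $M_i=4^{1-i}$, $t_m=\sigma_mM_m$, and

$$
t_i=\sigma_i(2t_{i+1}+M_i),\qquad i=m-1,\dots,1 .
$$

Backward induction gives $0<\sigma_it_i<2M_i$. Hence, (10) holds with $r_i=|t_i|$. Since (10) is homogeneous, we may multiply $(t,r,M)$ by a positive factor so large that (8) holds. This proves the first claim.

For the second claim, consider

$$
\min_{x,y}\quad 0\quad\text{s.t.}\quad x\in\mathbb R^3_{\ge0},\quad y\ge x_1+x_2+x_3,\quad y\in\arg\min\{y':y'\ge x_1,x_2,x_3\}.
$$

Its optimal solutions project onto the union $T$ of the three nonnegative half-axes of $\mathbb R^3$. Suppose that $T=\Lambda(O)$, where $\Lambda$ is linear and $O$ is the optimal set of a problem with one leader variable $t$ and no coupling constraints. Moving the leader's constraints to the lower level, we write the follower's problem as

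$$
\varphi(t)=\min_u\{\tilde f^\top u:\tilde Ct+\tilde Du\ge\tilde b\}.
$$

The domain of $\varphi$ splits into finitely many closed intervals $I_k$ on which $\varphi$ is affine, and at most two of them are unbounded. Each set $O_k=\{(t,u)\in O:t\in I_k\}$ is a polyhedron. Its image $\Lambda(O_k)$ is convex and thus lies in a single half-axis. Hence, at least three of these images are unbounded, and one of them belongs to a bounded interval $I_k$.

This $O_k$ has a recession direction $(0,q)$ with $\Lambda(0,q)\ne0$. We have $\tilde Dq\ge0$ and $\tilde f^\top q=0$, and the leader's objective is constant along $(0,q)$. These properties do not depend on $k$, so $O+(0,q)\subseteq O$. It follows that $T+\Lambda(0,q)\subseteq T$, which is impossible for a nonzero vector $\Lambda(0,q)$. ∎

## 4. Optimal Values and Conic Problems

Problem (6) preserves optimal solutions but transforms the optimal value. Any linear reformulation that preserves a finite $v^*$ must reveal an upper bound on it. Indeed, without coupling constraints, a bilevel feasible point can be found by solving two linear programs.

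We now show that any strict upper bound is also sufficient, even for the conic problem

$$
\inf_{x,y}\quad F(x,y)=c^\top x+d^\top y\quad\text{s.t.}\quad Ax+By-a\in L,\quad y\in\arg\min_{y'}\{f^\top y':Cx+Dy'-b\in K\}.\tag{11}
$$

Here, $K$ and $L$ are arbitrary convex cones containing the origin, and $v^*$ again denotes the infimum. We assume neither compactness nor a constraint qualification, so KKT conditions are not available.

Instead, we let the follower split a reply into parts, two of which must satisfy the upper-level constraints. Every part of an optimal reply is optimal again. This is a conic version of the facial property of linear bilevel problems; see Bialas and Karwan (1984) and Benson (1989). Define the convex cones

$$
\Gamma=\{(x,y,\tau):Cx+Dy-\tau b\in K,\ \tau\ge0\},\qquad
\Gamma_{\mathrm c}=\{(x,y,\tau)\in\Gamma:Ax+By-\tau a\in L\}.
$$

Given $U\in\mathbb R$, the leader chooses $(\xi,\theta)$ without constraints and minimizes $U-\rho$. The follower chooses $\rho$ and $u^k=(x^k,y^k,\tau_k)$, $k=1,2,3$, by solving

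$$
\begin{aligned}
\min\quad & f^\top(y^1+y^2+y^3)\\
\text{s.t.}\quad & u^1,u^2\in\Gamma_{\mathrm c},\quad u^3\in\Gamma,\quad \textstyle\sum_{k=1}^3(x^k,\tau_k)=(\xi,\theta),\\
& \tau_1\le1,\quad \rho\le\tau_2,\quad \rho\le U\tau_1-F(x^1,y^1).
\end{aligned}\tag{12}
$$

**Theorem 4.1.** *If $U>v^*$, this bilevel problem without coupling constraints has the infimum $v^*$. The $(x^1,y^1)$-components of its optimal solutions are exactly the optimal solutions of (11).*

*Proof.* Let $E$ consist of all $(x,y,\tau)\in\Gamma$ for which $y$ minimizes $f^\top y'$ subject to $(x,y',\tau)\in\Gamma$. Then $(x,y)$ is feasible for (11) if and only if $(x,y,1)\in E\cap\Gamma_{\mathrm c}$. The set $E$ is invariant under positive scaling. Moreover,

$$
u,u'\in\Gamma,\quad u+u'\in E\quad\Longrightarrow\quad u\in E,\tag{13}
$$

because improving the $y$-component of $u$ would improve that of $u+u'$.

For a feasible point of (12), the sum $u^1+u^2+u^3$ has the form $(\xi,y,\theta)\in\Gamma$. Every such element of $\Gamma$ arises in this way, with $u^1=u^2=0$ and $\rho=0$. Hence, a feasible point of (12) is optimal if and only if $u^1+u^2+u^3\in E$.

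Let $(x,y)$ be feasible for (11) with $F(x,y)<U$. Set

$$
\rho=U-F(x,y),\quad u^1=(x,y,1),\quad u^2=\rho u^1,\quad u^3=0,\quad (\xi,\theta)=(1+\rho)(x,1).
$$

This point is bilevel feasible and has the objective value $F(x,y)$. The new infimum is therefore at most $v^*$, which settles the case $v^*=-\infty$.

Now let $v^*$ be finite and consider any bilevel feasible point of the new problem. If $\rho\le0$, its value is at least $U>v^*$. So let $\rho>0$, which implies $\tau_2>0$. By (13), both $u^1$ and $u^1+u^2$ lie in $E$. For $\alpha\ge1$, applying (13) to

$$
\alpha(u^1+u^2)=(\alpha u^1+u^2)+(\alpha-1)u^2
$$

shows that $\alpha u^1+u^2\in E\cap\Gamma_{\mathrm c}$.

Suppose that $\tau_1=0$. Then $F(x^1,y^1)\le-\rho<0$, and the vectors $(\alpha u^1+u^2)/\tau_2$ yield feasible points of (11) whose values tend to $-\infty$. This is a contradiction. Thus $\tau_1>0$, the point $(x^1,y^1)/\tau_1$ is feasible for (11), and

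$$
\rho\le\tau_1\big(U-F(x^1/\tau_1,y^1/\tau_1)\big)\le\tau_1(U-v^*)\le U-v^*.
$$

Hence $U-\rho\ge v^*$, and equality requires that $\tau_1=1$ and that $(x^1,y^1)$ is optimal for (11). Together with the construction above, this proves both claims. ∎

In Example (3), the value $U=9$ works for all $\delta\in[0,1]$, whereas $\kappa$ is unbounded. If second-order cones are allowed, the bound can be dropped as well.

**Corollary 4.2.** *Every feasible problem (11) has a parameter-free reformulation without coupling constraints whose set of optimal solutions projects onto that of (11). Besides linear constraints, it uses three copies of $K$, two copies of $L$, and three second-order cones of dimension three.*

*Proof.* Add a leader variable $v$ and the upper-level constraint $v=F(x,y)$. Add a follower variable $\eta$ with $\eta\ge\|(1,v)\|_2$, and let the follower minimize $f^\top y+\eta$. The follower's problem separates, so its optimal $y$ are unchanged and $\eta=\sqrt{1+v^2}$.

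Let the leader minimize $v-\eta$. The function $v\mapsto v-\sqrt{1+v^2}$ is strictly increasing and negative. Hence, the optimal $(x,y)$ are unchanged, and Theorem 4.1 applies with $U=0$. ∎

In particular, coupling constraints can be removed within the classes of second-order cone and semidefinite bilevel problems. This covers the second example of Section 1.2. The same shortcut is not available in the linear case, because a strictly increasing function on $\mathbb R$ with finitely many linear pieces is unbounded from above. This is why Section 2 uses duality.

## 5. Discussion

The equivalence of linear bilevel problems with and without coupling constraints on the level of optimal solutions does not depend on rational data, boundedness, or a large constant. One reformulation serves all instances of given dimensions. It can thus be written down before the data are known, for example if they are random or depend on further parameters. Since it involves no arithmetic, it also transfers algorithms between the two problem classes in the real-number model of computation.

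We do not claim a numerical advantage. The optimal solution of (3) jumps at $\delta=0$, and every exact reformulation has to reproduce this jump. In Problem (6), the jump is caused by the follower's constraint matrix.

Two questions remain open. First, we do not know whether there is a polynomial-sized parameter-free linear reformulation that also preserves the optimal value of every solvable instance. By Section 4, it would have to provide an upper bound on $v^*$ through linear programming alone. Second, both of our constructions let the leader choose among many optimal replies of the follower. It is unclear whether a polynomial-sized parameter-free reformulation exists if the resulting problem has to be pessimistic or has to have unique replies.
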